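# Short Proofs for Diagonal-Circulant Decompositions and the Lipschitz Bound of Convolution Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The thesis of Araujo (2021) has two independent parts, each built on one main theorem. The first writes a matrix of rank $k$ as a product of $4k+1$ circulant and diagonal matrices. The second bounds the largest singular value of a convolution layer. We give a short, self-contained proof of each.

For the first, we observe that a step of Gaussian elimination is a limit of diagonally rescaled circulants. This replaces the factorization theory behind the known proof. It also leads to an exact decomposition with $4k-1$ factors, with no condition on the dimension. For the second, we evaluate a periodic extension of the layer on a single well-chosen input. This needs neither the Toeplitz theory of the original proof nor the Fourier expansion used in the shortest known ones.

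## 1 Introduction

### 1.1 Context and Motivation

Araujo (2021), called *the thesis* below, uses structured matrices to answer two questions about neural networks.

1. *How many diagonal and circulant factors does a matrix of low rank need?* By Theorem 4.2 of the thesis, $4k+1$ factors suffice for an $n\times n$ matrix of rank at most $k$, provided that $k$ divides $n$.
2. *How much can a convolution layer stretch its input?* Theorem 5.5, which the thesis calls its main result, gives a bound named LipBound in terms of the generating functions of the kernel.

The first statement exists in two forms. In Araujo et al. (2020), the product approximates the matrix within any $\epsilon>0$, and the factors depend on $\epsilon$. In the thesis the factors are chosen before $\epsilon$, which amounts to equality. We prove both forms.

### 1.2 Problem Statement and Contributions

Our aim is to prove these theorems in full with as few tools as possible.

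1. We prove the approximate decomposition from Gaussian elimination and one matrix identity (Theorem 1). The implicit function theorem then gives the exact form (Theorem 2). Neither proof needs $k$ to divide $n$.
2. We deduce Theorem 4.4 of the thesis, on the expressive power of diagonal-circulant networks (Corollary 1). The depth drops from $5K$ to $2K$, and the width need not be a power of two, as the thesis conjectured.
3. We prove LipBound, together with Theorems 5.3 and 5.4 of the thesis, from the fact that two commuting matrices share an eigenvector (Theorem 3).

No result of the thesis is used.

**Outline.** Section 2 recalls textbook facts and Section 3 reviews earlier proofs. Sections 4 and 5 treat the two main theorems and can be read independently.

## 2 Background

We write $\sigma_1$ for the largest singular value, $\|\cdot\|_F$ for the Frobenius norm and $e_1,\dots,e_n$ for the unit vectors. Matrices are complex unless stated otherwise.

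### 2.1 Circulant and Diagonal Matrices

An $n\times n$ matrix is *circulant* if its $(i,j)$ entry depends only on $i-j$ modulo $n$. Any one column can be chosen freely, and it determines the others. Conjugation by the unitary Fourier matrix exchanges the circulant and the diagonal matrices (Davis, 1979).

**Definition 1 (Chain).** A *chain of order $s$* is a product $D_0C_1D_1\cdots C_sD_s$ of $2s+1$ factors, with each $D_i$ diagonal and each $C_i$ circulant.

Orders add when chains are multiplied, because adjacent diagonal factors merge. Transposition preserves the order, and appending identity matrices raises it at will.

### 2.2 Gaussian Elimination

Let $\Omega_r$ be the set of $n\times n$ matrices of rank $r$ whose leading principal minors of orders $1,\dots,r$ are nonzero. For $N\in\Omega_r$, elimination starts from $N_1=N$ and sets
$$
\ell_p=N_pe_p,\qquad u_p^\top=e_p^\top N_p/(N_p)_{pp},\qquad N_{p+1}=N_p-\ell_pu_p^\top .
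$$
The first $p-1$ rows and columns of $N_p$ vanish. For $i,j\ge p$, Schur's determinant formula gives
$$
(N_p)_{ij}=\frac{\det N[\{1,\dots,p-1,i\},\{1,\dots,p-1,j\}]}{\det N[\{1,\dots,p-1\},\{1,\dots,p-1\}]}. \tag{1}
$$
So the first $r$ pivots are nonzero, $N_{r+1}=0$, and we obtain the LU decomposition
$$
N=\sum_{p=1}^r\ell_pu_p^\top,\qquad \text{where the first $p-1$ entries of $\ell_p$ and $u_p$ vanish.} \tag{2}
$$

**Definition 2 (Column matrix).** A *column matrix* is a square matrix that agrees with the identity outside one column.

Let $L$ be lower triangular, and let $E_p$ be the identity with its column $p$ replaced by that of $L$. Then
$$
L=E_1E_2\cdots E_n. \tag{3}
$$
Indeed, the factors with index above $p$ fix $e_p$, the factor $E_p$ sends it to $Le_p$, and the factors with index below $p$ fix $Le_p$.

## 3 Related Work

### 3.1 Related Work on Diagonal-Circulant Decompositions

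That every complex square matrix is a product of circulant and diagonal matrices goes back to Müller-Quade et al. (1998) and Schmid et al. (2000). Huhtanen & Perämäki (2015) showed that $2n-1$ factors suffice for a generic matrix. They view it as a polynomial in the cyclic shift with diagonal coefficients, split this noncommutative polynomial into linear factors, and then decompose each linear factor. López-Pastor et al. (2019) and Girouard & Quesada (2025) give unitary versions, also with a number of factors linear in $n$.

The only earlier rank-dependent bound that we know is that of Araujo et al. (2020) and the thesis. The proof takes a singular value decomposition and solves a block linear system, which is where $k$ must divide $n$. This produces two polynomials of degree $k-1$ in the shift, which must still be factored. That last step is the generic factorization of Huhtanen & Perämäki, so the argument yields the approximate form.

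### 3.2 Related Work on the Norm of Convolution Layers

Following Araujo et al. (2021), the thesis derives LipBound from norm bounds for Toeplitz and block Toeplitz matrices, several positivity lemmas and a two-level Widom identity with eight correction terms.

A shorter route is known. Yi (2020, Lemma 4) bounds the norm of the layer by the largest norm of its matrix-valued generating function, and this implies LipBound; see also Delattre et al. (2024). The usual proofs of such an inequality expand an arbitrary input in the Fourier basis and apply Parseval's identity. One can also embed the layer in a periodic one, as Runkel et al. (2021) do for depthwise convolutions, and then use the Fourier block diagonalization of Sedghi et al. (2019).

### 3.3 Discussion

Our new ingredient is Lemma 1, which we have not found in the literature. It removes the singular value decomposition, the linear system and the polynomial factorization. The general device of taking limits under diagonal rescaling is standard, for example in the study of border rank.

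For LipBound the gain over the best earlier proofs is more modest, since those are already short. We drop the Fourier basis, its orthogonality and the diagonalization, so the saving is in tools rather than in length. The inequality itself is known, the periodic embedding is classical, and the choice of a common eigenvector of the translations is the textbook argument for Bloch's theorem.

## 4 Diagonal and Circulant Factors of Low-Rank Matrices

### 4.1 From Gaussian Elimination to Approximate Decomposition

**Theorem 1 (Approximate rank-based decomposition).** *Let $1\le k\le n$, let $M\in\mathbb C^{n\times n}$ have rank at most $k$, and let $\epsilon>0$. There are matrices $A_1,\dots,A_{4k+1}$, circulant for odd indices and diagonal for even indices, such that $\|A_1\cdots A_{4k+1}-M\|_F<\epsilon$.*

The idea is visible for $n=3$. With $S=\operatorname{diag}(1,t,t)$,
$$
S^{-1}\begin{pmatrix}1&tb&ta\\ ta&1&tb\\ tb&ta&1\end{pmatrix}S
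=\begin{pmatrix}1&t^2b&t^2a\\ a&1&tb\\ b&ta&1\end{pmatrix}
\xrightarrow[t\to0]{}
\begin{pmatrix}1&0&0\\ a&1&0\\ b&0&1\end{pmatrix}.
$$

**Lemma 1 (A column matrix costs one circulant).** *Fix $p$, and let $E$ agree with the identity outside column $p$. There is a matrix $E(t)$, polynomial in $t$ and in the entries of $E$, such that $E(0)=E$ and $E(t)$ is a chain of order $1$ for every $t\ne0$.*

***Proof of Lemma 1.*** Write $E=\Delta+be_p^\top$, where $\Delta$ is the diagonal part of $E$ and $b_p=0$. Let $B$ be the circulant whose column $p$ is $b$; its diagonal is zero. Let $S$ be diagonal, with $1$ in position $p$ and $t$ elsewhere. For $t\neq 0$, set
$$
E(t)=\Delta S^{-1}\,(I+tB)\,S ,
$$
which is a chain of order $1$. Passing from $B$ to $tS^{-1}BS$ multiplies the off-diagonal entries by $1$ in column $p$, by $t^2$ in row $p$, and by $t$ elsewhere. So $E(t)$ is polynomial, and its value at $t=0$ is $\Delta(I+be_p^\top)$. This equals $E$ because $\Delta b=b$. ∎

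***Proof of Theorem 1.*** Write $M=UV^\top$ with $U,V\in\mathbb C^{n\times k}$. The first $k$ leading minors of $UV^\top$ are polynomials in $(U,V)$ that equal $1$ at $U=V=(e_1,\dots,e_k)$. After an arbitrarily small perturbation we may therefore assume that $M\in\Omega_k$. By (2),
$$
M=L\,\Pi\,R^\top,\qquad L=(\ell_1,\dots,\ell_k,e_{k+1},\dots,e_n),\quad R=(u_1,\dots,u_k,e_{k+1},\dots,e_n),
$$
where $\Pi$ is the diagonal projection onto the first $k$ coordinates. By (3), each of $L$ and $R$ is a product of $k$ column matrices. By Lemma 1, $M$ is a limit of chains of order $2k$, and these have $4k+1$ factors.

To put the circulants in the odd positions, apply this to the Fourier conjugate of $M$ and conjugate back. ∎

*Remark.* Apart from its last sentence, the proof works over the reals. A real matrix of rank at most $k$ is thus a limit of real chains of order $2k$.

### 4.2 From Approximate to Exact Decomposition

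**Theorem 2 (Exact rank-based decomposition).** *Every $M\in\mathbb C^{n\times n}$ of rank $r\ge1$ is a chain of order $2r-1$, that is, a product of $4r-1$ alternating diagonal and circulant matrices.*

This contains Theorem 4.2 of the thesis as literally stated. If $1\le r\le k$, raise the order to $2k-1$ and add the identity, viewed as a circulant, at both ends. The product then has $4k+1$ factors, starts with a circulant and equals $M$. The case $M=0$ is trivial.

The proof replaces the middle factor $\Pi$ by a circulant that tolerates every choice of pivots.

**Lemma 2 (A circulant with nonzero minors).** *For $1\le r\le n$, there is an $n\times n$ circulant of rank $r$ whose minors of order at most $r$ are all nonzero.*

***Proof of Lemma 2.*** Let $\zeta$ be a primitive $n$-th root of unity and put $C_{ij}=\sum_{q=0}^{r-1}\lambda_q\zeta^{iq}\zeta^{-jq}$. This matrix is circulant and has rank at most $r$. A minor of order $m\le r$ is a polynomial in $\lambda$. When $\lambda$ consists of $m$ ones followed by zeros, this minor is a product of two Vandermonde determinants with distinct nodes, so the polynomial is not zero. Choose $\lambda$ outside the zero sets of these finitely many polynomials. ∎

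***Proof of Theorem 2.*** *Step 1: elimination.* Let $\mathcal L$ be the set of lower triangular matrices whose nonzero off-diagonal entries lie in the first $r-1$ columns. It is closed under products, and under inverses when they exist. By (3), each member is a product of $r-1$ column matrices and a diagonal matrix.

For $N\in\Omega_r$, define two members of $\mathcal L$ by
$$
L_N=(\ell_1,\dots,\ell_{r-1},0,\dots,0)+\operatorname{diag}(\ell_r),\qquad
R_N=(u_1,\dots,u_{r-1},0,\dots,0)+\operatorname{diag}(u_r).
$$
With $w=e_r+\dots+e_n$ we have $L_Nw=\ell_r$ and $R_Nw=u_r$. So (2) reads
$$
N=L_N\,Q\,R_N^\top,\qquad Q=\sum_{p<r}e_pe_p^\top+ww^\top, \tag{4}
$$
and $Q$ does not depend on $N$.

*Step 2: a circulant in the middle.* A nonzero minor contains a nonzero minor of the next smaller order. Hence there are permutation matrices $P,P'$ such that $M$ lies in
$$
\mathcal U=\{N: PNP'\in\Omega_r\}.
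$$
Take $C$ from Lemma 2 and put $\tilde C=PCP'\in\Omega_r$. By (1), the diagonal entries of $L_{\tilde C}$ and $R_{\tilde C}$ are ratios of nonzero minors, so both matrices are invertible.

For $N\in\mathcal U$, apply (4) to $\tilde N=PNP'$ and to $\tilde C$. This gives
$$
\tilde N=X\tilde CY^\top,\qquad X=L_{\tilde N}L_{\tilde C}^{-1}\in\mathcal L,\quad Y=R_{\tilde N}R_{\tilde C}^{-1}\in\mathcal L ,
$$
that is, $N=(P^\top XP)\,C\,(P'YP'^\top)^\top$. Conjugation by a permutation preserves column matrices and diagonal matrices. Therefore
$$
N=(E_1\cdots E_{r-1}D)\;C\;(E'_1\cdots E'_{r-1}D')^\top, \tag{5}
$$
where $D,D'$ are diagonal and $E_p,E'_p$ are column matrices. The positions of their special columns do not depend on $N$, and their entries are rational functions of $N$ with no poles on $\mathcal U$.

*Step 3: removing the error.* Let $\Psi(N,t)$ be the right side of (5) with each column matrix $E$ replaced by the matrix $E(t)$ of Lemma 1. Then $\Psi(N,0)=N$, and $\Psi(N,t)$ is a chain of order $2r-1$ for $t\ne0$.

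The set $\mathcal U$ is a complex manifold. The entries of $\tilde N$ in its first $r$ rows or columns serve as coordinates, since the remaining block is $\tilde N_{21}\tilde N_{11}^{-1}\tilde N_{12}$.

The matrix $\Psi(N,t)$ has $C$ as a factor, so its rank is at most $r$. Near $(M,0)$ the minors that define $\mathcal U$ stay nonzero, so there $\Psi$ is a holomorphic map into $\mathcal U$. Its derivative in $N$ at $(M,0)$ is the identity. By the implicit function theorem, the equation $\Psi(N,t)=M$ has a solution $N$ for every small $t$. Any such $t\ne0$ exhibits $M$ as a chain of order $2r-1$. ∎

### 4.3 Consequence for Diagonal-Circulant Neural Networks

Let $\rho$ apply $\max(0,\cdot)$ to the real and imaginary parts of each coordinate. A *network* of width $n$ is a composition of layers $x\mapsto\rho(Wx+b)$ on $\mathbb C^n$. Its *depth* is the number of layers, and its *total rank* is the sum of the ranks of the matrices $W$. It is *diagonal-circulant* if each $W$ is a diagonal matrix times a circulant.

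**Corollary 1 (Rank-based expressive power).** *On any bounded set, a network of width $n$ and total rank $K\ge1$ coincides with a diagonal-circulant network of width $n$ and depth at most $2K$.*

The proof uses large biases to neutralize the activations, an idea taken from Lemma 4.1 of the thesis.

***Proof of Corollary 1.*** If some weight matrix is zero, the network is constant and one layer with zero weights represents it. Otherwise, consider a layer $\rho(Wx+b)$ with $W$ of rank $r\geq 1$. Its inputs $x$ range over a bounded set. By Theorem 2, $W=A_{2r}\cdots A_1$, where each $A_j$ is a diagonal matrix times a circulant.

Choose a vector $c$ whose real and imaginary parts are so large that $\rho$ fixes $A_j\cdots A_1x+c$ for all $j$ and all inputs $x$. Put $c_0=0$, $c_{2r}=b$, and $c_j=c$ for $0<j<2r$. Compose the layers with weights $A_j$ and biases $c_j-A_jc_{j-1}$. By induction, the output of layer $j<2r$ is $A_j\cdots A_1x+c$, so the last output is $\rho(Wx+b)$. Doing this for every layer gives depth $2K$. ∎

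## 5 The Lipschitz Bound from a Single Eigenvector

Let $\mathcal I_n=\{-n+1,\dots,n-1\}$ and $H=\mathcal I_n\times\mathcal I_m$. A trigonometric polynomial $f(\omega)=\sum_{h\in H}d_he^{\mathbf i\,h\cdot\omega}$ on $\mathbb R^2$ generates the doubly-block Toeplitz matrix
$$
\mathbf D(f)=(d_{a-b})_{a,b\in\Lambda},\qquad \Lambda=\{0,\dots,n-1\}\times\{0,\dots,m-1\}.
$$
In the convention of the thesis, a convolution layer is a block matrix $M=(\mathbf D(f_{ij}))$ with $1\le i\le c_{in}$ and $1\le j\le c_{out}$. Collect its generating functions in the matrix
$$
F(\omega)=(f_{ij}(\omega))=\sum_{h\in H}K_he^{\mathbf i\,h\cdot\omega},\qquad K_h\in\mathbb C^{c_{in}\times c_{out}}.
$$

**Theorem 3 (LipBound).** *There is a frequency $\theta\in[0,2\pi]^2$ with $\sigma_1(M)\le\sigma_1(F(\theta))$. In particular,*
$$
\sigma_1(M)\le\sqrt{\sum_{j=1}^{c_{out}}\ \sup_{\omega\in[0,2\pi]^2}\ \sum_{i=1}^{c_{in}}|f_{ij}(\omega)|^2}. \tag{6}
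$$

***Proof of Theorem 3.*** On signals $x=(x_a)$ with values in $\mathbb C^{c_{out}}$, indexed by $a\in\mathbb Z_{2n-1}\times\mathbb Z_{2m-1}$, define
$$
(Tx)_a=\sum_{h\in H}K_h\,x_{a-h}.
$$
The set $H$ contains exactly one representative of each residue, so for $a,b\in\Lambda$ the $(a,b)$ block of $T$ is $K_{a-b}$. Up to the order of rows and columns, $M$ is thus a submatrix of $T$, and $\sigma_1(M)\le\sigma_1(T)$.

The horizontal and vertical cyclic shifts are unitary, and they commute with each other and with the convolution $T^*T$. So they preserve the top eigenspace of $T^*T$ and have a common eigenvector $x$ in it, with eigenvalues $e^{\mathbf i\theta_1}$ and $e^{\mathbf i\theta_2}$. This means that $x_{a-h}=e^{\mathbf i\,h\cdot\theta}x_a$, and hence $(Tx)_a=F(\theta)x_a$ for all $a$. Therefore
$$
\sigma_1(T)\,\|x\|=\|Tx\|\le\sigma_1(F(\theta))\,\|x\| .
$$
Finally, $\sigma_1(F(\theta))^2\le\|F(\theta)\|_F^2=\sum_j\sum_i|f_{ij}(\theta)|^2$, which gives (6). ∎

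For $m=n$, inequality (6) is Theorem 5.5 of the thesis, and its case $c_{out}=1$ is Theorem 5.4. The case $c_{in}=c_{out}=1$, with any $m$ and $n$, is Theorem 5.3.

## 6 Concluding Remarks

Both main theorems of the thesis reduce to elementary facts: a rescaled circulant can imitate a step of elimination, and a periodic convolution attains its norm on an eigenvector of the shifts.

The construction of Section 4 has two limits. Its diagonal factors can have entries of size $1/|t|$ with $t$ small, so it says nothing about conditioning or training. We also do not claim that $4r-1$ is optimal. For generic matrices of full rank, the $2n-1$ factors of Huhtanen & Perämäki (2015) are fewer.
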